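# A NON-INTERIOR-POINT ALGORITHM FOR ROW SUFFICIENT AND COLUMN SUFFICIENT LCPS, POLYNOMIAL IN THE INPUT LENGTH AND A CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-interior-point path-following algorithm is proposed for the linear complementarity problem (LCP) whose $n\times n$ matrix $M$ is row sufficient or column sufficient. The polynomial theory of $\mathrm P_*$ LCPs needs both properties, since the handicap is infinite otherwise. The algorithm combines Tikhonov regularization with a shifted Chen–Mangasarian smoothing function. Its cost is governed by a condition number $\chi$ that is finite exactly when $M$ is row sufficient or column sufficient. For such a matrix and rational data of length $L$, it finds an exact solution, or determines that none exists, in $O(\min\{\sqrt n\,\chi^3,\ n^3\chi\}L^2)$ iterations, each with one matrix factorization. Strict feasibility, boundedness of the solution set and nondegeneracy are not assumed, and $\chi$ need not be known. The number $\chi$ may be exponential in $L$. It is at most $1+\sqrt\kappa$ for $\mathrm P_*(\kappa)$ matrices, and at most $n+1$ for totally unimodular matrices of either class. The latter problems are therefore solvable in polynomial time, although the totally unimodular $\mathrm P_0$ LCP is NP-complete.

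**Key words.** linear complementarity problem, non-interior-point algorithm, Tikhonov regularization, row sufficient matrix, column sufficient matrix, complexity

**AMS subject classifications.** 90C33, 90C51, 90C60, 65K05

## 1. Introduction

Given an $n\times n$ matrix $M$ and $d\in R^n$, the linear complementarity problem (LCP) asks for a pair $(x,y)$ with

$$x\ge0,\quad y=Mx+d\ge0,\quad x^Ty=0 .$$

For $v\in R^n$, put $I_+=\{i: v_i(Mv)_i>0\}$ and $I_-=\{i: v_i(Mv)_i<0\}$. The matrix $M$ is *column sufficient* if, for every $v$, $I_+=\emptyset$ implies $I_-=\emptyset$. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties. It is a $\mathrm P_*(\kappa)$ matrix if

$$(1+4\kappa)\sum_{i\in I_+}v_i(Mv)_i+\sum_{i\in I_-}v_i(Mv)_i\ge0\quad\text{for all } v\in R^n.$$

The least such $\kappa\ge0$ is the *handicap* of $M$. All these matrices are $\mathrm P_0$ matrices, that is, their principal minors are nonnegative.

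The two one-sided classes were introduced by Cottle, Pang and Venkateswaran [7]. Column sufficiency holds if and only if the solution set is convex for every $d$. Row sufficiency holds if and only if, for every $d$, each KKT point of the natural quadratic program solves the LCP.

We first review what is known about complexity. Kojima, Megiddo, Noma and Yoshise [12] solved $\mathrm P_*(\kappa)$ LCPs of input length $L$ in $O((1+\kappa)\sqrt nL)$ interior-point iterations, and showed that the $\mathrm P_0$ LCP is NP-complete. E.-Nagy and Végh [9] recently obtained a bound polynomial in the best handicap attainable by diagonal scaling. Ma, Végh and Vladu [13] reduced the dependence on the handicap to $\sqrt{1+\kappa}$, and remarked that $\mathrm P_*$ appears to be the broadest class for which polynomial algorithms may be hoped for. By Väliaho's theorem [17], the handicap is finite exactly for sufficient matrices. These bounds therefore say nothing when $M$ has only one of the two properties. Lemke's method processes row sufficient problems (see [6]), and a big-M reformulation in [12] covers column sufficient ones, but neither comes with a comparable bound.

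Non-interior-point methods originate with Chen and Harker [4] and Kanzow [11]. Burke and Xu proved global linear convergence for matrices that are both $\mathrm P_0$ and $\mathrm R_0$ [2], and studied complexity in terms of condition numbers [3]. Dai, Diao, Liu and Zhang [8] recently gave a polynomial smoothing Newton method for symmetric cone programming. Our starting point is the work of Zhao and Li [18], who asked how non-interior-point methods can handle $\mathrm P_0$ problems with unbounded solution sets or without strictly feasible points. By combining smoothing with Tikhonov regularization, they obtained convergence for every solvable $\mathrm P_*$ LCP. For other $\mathrm P_0$ matrices they assumed a boundedness condition, and they gave no iteration bound.

The purpose of this paper is to show that smoothing and regularization together carry the polynomial theory beyond sufficient matrices. We define a condition number $\chi=\chi(M)$ that is finite if and only if $M$ is row sufficient or column sufficient. Our main result (Theorem 5.1) is that every rational LCP with such a matrix can be solved exactly, or found unsolvable, in

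$$O\big(\min\{\sqrt n\,\chi^3,\ n^3\chi\}\,L^2\big)$$

iterations, and in time polynomial in $L$ and $\chi$. To our knowledge, this is the first bound of this kind for either class. Three points distinguish it from earlier results.

i) Nothing is assumed about $d$. In particular, unsolvability is detected even when the problem is feasible. This can happen for column sufficient matrices, as in the example $y_1=x_2-1,\ y_2=x_2$.

ii) On integer matrices of either class with polynomially bounded subdeterminants, the running time is polynomial. This fails for $\mathrm P_0$ matrices unless P = NP.

iii) The path is different from the central path, and this is necessary: there are problems with $\chi\le2n$ on which following the central path takes exponentially many steps.

Like the handicap, $\chi$ can be exponential in $L$. We do not claim polynomial time for all matrices in the two classes, which contain all P-matrices.

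Section 2 studies the condition numbers, and section 3 describes the algorithm. Its global analysis is given in section 4. Section 5 treats exact termination and special cases, and section 6 contains two examples.

*Notation.* $\|\cdot\|$ is the Euclidean norm or its operator norm, and $e$ is the vector of ones. Scalar functions act on vectors componentwise. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The letters $P,Q$ denote positive diagonal matrices, with entries $P_i,Q_i$. We put $m=1+\sum_{i,j}|M_{ij}|$. Constants in $O(\cdot)$ are absolute.

## 2. Condition numbers

Suppose that each complementarity condition is replaced by a curve $t\mapsto(x(t),y(t))$ with tangent $(p,-q)$, where $p,q>0$. The Newton matrices then have the form $Q+MP$, and the effect of linearization errors is measured by

$$E_M(P,Q)=(Q+MP)^{-1}Q .$$

We describe the admissible tangents by a *gauge*, that is, a function $g:(0,\infty)^2\to(0,\infty)$ that is positively homogeneous of degree one. Define

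$$\chi_g(M)=\sup\{\|E_M(P,Q)\|:\ g(P_i,Q_i)=1\text{ for all } i\},$$

with $\chi_g(M)=\infty$ if some $Q+MP$ is singular. Letting all $Q_i/P_i\to\infty$ shows that $\chi_g(M)\ge1$.

Two identities will be used repeatedly. For arbitrary $P,Q$ and $G=\operatorname{diag}(g(P_i,Q_i))$,

$$E_M(P,Q)=G^{-1}E_M(PG^{-1},QG^{-1})\,G, \tag{2.1}$$

and the middle factor has norm at most $\chi_g(M)$. Also $E_M(P,Q)^T=E_{M^T}(Q^{-1},P^{-1})$, so that

$$\chi_g(M)=\chi_{g^*}(M^T),\qquad\text{where } g^*(p,q)=1/g(1/q,1/p). \tag{2.2}$$

The algorithm uses the three gauges

$$g_\alpha(p,q)=\min\{p,q\}^{\alpha}\max\{p,q\}^{1-\alpha},\qquad \alpha\in\{0,\tfrac12,1\}.$$

We write $\chi_\alpha$ for $\chi_{g_\alpha}$ and put

$$\chi(M)=\min\{\chi_0(M),\ \chi_{1/2}(M),\ \chi_1(M)\}.$$

By (2.2), $\chi_0(M)=\chi_1(M^T)$. The number $\chi_{1/2}(M)=\sup_P\|(I+PMP)^{-1}\|$ belongs to the central path. It is expressed exactly in terms of the handicap in [13, Theorem 1.1], and it is finite precisely for sufficient matrices.

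An *elementary vector* of the subspace $\{(v,Mv):v\in R^n\}$ is a nonzero vector of minimal support. Let $\Delta(M)$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector. This is the circuit imbalance of the subspace, and the next proof is a proximity argument of the type surveyed in [10].

**LEMMA 2.1.** *Let $M$ be column sufficient, $w=Mv$, and $\mu_i=\min\{|v_i|,|w_i|\}$. Then $\mu_i\le\Delta(M)\sum_{j\in I_+}\mu_j$ for every $i$.*

*Proof.* By [14], $(v,w)$ is a sum of elementary vectors that conform to it: each nonzero entry of a summand has the sign of the corresponding entry of $(v,w)$. For each $j\in I_+$, mark one of the two coordinates $v_j,w_j$ with absolute value $\mu_j$. Let $(\tilde v,\tilde w)$ be the sum of the summands that vanish at all marked coordinates.

Then $\tilde v_j\tilde w_j=0$ on $I_+$, and $\tilde v_i\tilde w_i\le0$ elsewhere by conformity. Column sufficiency gives $\tilde v_i\tilde w_i=0$ for all $i$. Hence $\mu_i\le\|(v,w)-(\tilde v,\tilde w)\|_\infty$.

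Each remaining summand has maximum norm at most $\Delta(M)$ times the absolute value of one of its marked entries. By conformity, these absolute values add up to at most $\sum_{j\in I_+}\mu_j$. □

The following is the counterpart of Väliaho's theorem for the one-sided classes. Its last part shows that no other gauge reaches further.

**THEOREM 2.1.** *(i) $\chi_1(M)<\infty$ if and only if $M$ is column sufficient. In that case $\chi_1(M)\le1+n\Delta(M)$.*

*(ii) $\chi_0(M)<\infty$ if and only if $M$ is row sufficient. In that case $\chi_0(M)\le1+n\Delta(M^T)$.*

*(iii) If $M$ is a $\mathrm P_*(\kappa)$ matrix, then $\chi_{1/2}(M)\le1+\sqrt\kappa$.*

*(iv) If $\chi_g(M)<\infty$ for some gauge $g$, then $M$ is row sufficient or column sufficient.*

*Proof.* We first prove the upper bounds. Let $(Q+MP)h=Qr$, and put $v=Ph$ and $w=Mv=Q(r-h)$. It suffices to bound $\|h\|$ by the stated multiple of $\|r\|$, since the case $r=0$ then gives nonsingularity.

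Let $M$ be column sufficient and $\min\{P_i,Q_i\}=1$ for all $i$. Then $\mu_i\ge\min\{|h_i|,|r_i-h_i|\}\ge|h_i|-|r_i|$. For $j\in I_+$, the number $h_j$ lies between $0$ and $r_j$. Since $P_j=1$ or $Q_j=1$, this gives $\mu_j\le|r_j|$. By Lemma 2.1,

$$|h_i|\le|r_i|+\Delta(M)\|r\|_1\quad\text{for all } i.$$

Hence $\|h\|\le(1+n\Delta(M))\|r\|$.

Let $M$ be $\mathrm P_*(\kappa)$ and $PQ=I$. Then $v_iw_i=h_i(r_i-h_i)\le r_i^2/4$, so $h^T(r-h)\ge-\kappa\|r\|^2$. Equivalently, $\|h-r/2\|^2\le(\frac14+\kappa)\|r\|^2$, which proves (iii).

We turn to necessity. Consider the following property of a gauge, where suprema and infima are taken over $\Gamma=\{(p,q):g(p,q)=1\}$:

$$\sup p=\infty,\quad\text{and either}\quad \sup q=\infty\ \text{ or }\ \inf q>0. \tag{2.3}$$

Note that $q/p$ takes every positive value on $\Gamma$. We claim that (2.3) and $\chi_g(M)<\infty$ imply column sufficiency.

Suppose instead that $w=Mv$, $I_+=\emptyset$ and $I_-\neq\emptyset$. We choose sequences $(P_i,Q_i)\in\Gamma$ and $h_i$ as follows. For $i\in I_-$, fix $Q_i/P_i=-w_i/v_i$ and $h_i=v_i/P_i\ne0$. If $w_i=0$, let $P_i\to\infty$ and $h_i=v_i/P_i$. The remaining indices have $v_i=0\neq w_i$, and there are two cases.

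*Case 1:* $\sup q=\infty$. For these indices let $Q_i\to\infty$ and $h_i=0$. Then $Ph=v$, and $r:=Q^{-1}(Q+MP)h=h+Q^{-1}w\to0$.

*Case 2:* $0<\inf q\le\sup q<\infty$. Then $\inf p=0$. For these indices let $P_i\to0$ and $h_i=-w_i/Q_i$. Now $Ph\to v$ and $Qh\to-w$. Since $Q^{-1}$ is bounded, again $r\to0$.

In both cases $h=E_M(P,Q)r$ stays away from zero. This contradicts $\chi_g(M)<\infty$ and proves the claim. The gauge $g_1$ satisfies (2.3), so (i) follows, and (ii) follows by (2.2).

Finally, (2.3) for $g^*$ says that $\inf q=0$ and either $\inf p=0$ or $\sup p<\infty$, all on $\Gamma$. Suppose that (2.3) fails for $g$. If $\sup p<\infty$, then $\inf q=0$. Otherwise $\sup q<\infty$ and $\inf q=0$, and then $\inf p=0$. In either case $g^*$ satisfies (2.3). The claim, applied to $(g,M)$ or to $(g^*,M^T)$, gives (iv). □

## 3. A non-interior-point path-following algorithm

Fix $\alpha\in\{0,\frac12,1\}$. For $\varepsilon\in(0,1]$ and $\theta>0$, define

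$$\phi_\varepsilon(t)=\varepsilon(t-\ln2)+\ln\big(1+\varepsilon^{\alpha}\exp t\big),\qquad \psi_{\varepsilon,\theta}(s)=\theta\,\phi_\varepsilon(s/\theta),$$

$$F_{\varepsilon,\theta}(z)=M\psi_{\varepsilon,\theta}(z)+d-\psi_{\varepsilon,\theta}(-z),\qquad z\in R^n.$$

The LCP is equivalent to the equation $Mz_++d-z_-=0$, with $x=z_+$ and $y=z_-$. The map $F_{\varepsilon,\theta}$ is a smooth approximation of its left-hand side. The linear term of $\phi_\varepsilon$ is a Tikhonov regularization acting on both $x$ and $y$. The logarithmic term is the neural network function of Chen and Mangasarian [5], shifted by $\alpha\ln(1/\varepsilon)$. The Jacobian is

$$\nabla F_{\varepsilon,\theta}(z)=Q+MP,\qquad P=\operatorname{diag}\phi_\varepsilon'(z/\theta),\quad Q=\operatorname{diag}\phi_\varepsilon'(-z/\theta). \tag{3.1}$$

Part (i) of the next lemma is the reason for the shift: it makes the tangents follow the gauge $g_\alpha$.

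**LEMMA 3.1.** *Let $\varepsilon\in(0,1]$, $\lambda\ge3(1+\ln(1/\varepsilon))$ and $\phi=\phi_\varepsilon$. For all $t\in R$ we have $\varepsilon\le\phi'\le2$ and*

*(i) $\frac12\varepsilon^\alpha\le g_\alpha(\phi'(t),\phi'(-t))\le2\varepsilon^\alpha$;*

*(ii) $|\phi''|\le\phi'$, $\ |t\phi''|\le\lambda\phi'$, and $0\le\varepsilon\,\partial_\varepsilon\phi'\le\phi'$;*

*(iii) $|\phi-t\phi'|\le\lambda\phi'$ and $|\varepsilon\,\partial_\varepsilon\phi|\le(1+|t|)\phi'$;*

*(iv) $|\phi-\varepsilon t-t_+|\le\lambda$.*

*Proof.* Put $\ell=\ln(1/\varepsilon)$, $\tau=t-\alpha\ell$ and $\sigma=1/(1+\exp(-\tau))$. Then

$$\phi'=\varepsilon+\sigma,\qquad \phi''=\sigma(1-\sigma),$$

$$\varepsilon\partial_\varepsilon\phi=\varepsilon(t-\ln2)+\alpha\sigma,\qquad \varepsilon\partial_\varepsilon\phi'=\varepsilon+\alpha\sigma(1-\sigma).$$

These formulas give the bounds on $\phi'$, on $\phi''$ and on the two $\varepsilon$-derivatives. Part (iv) follows from $0\le\ln(1+\exp\tau)-\tau_+\le\ln2$ and $|\tau_+-t_+|\le\ell$.

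Let $c(t)=\min\{1,\max\{\varepsilon,\varepsilon^\alpha\exp t\}\}$. Since $\frac12\min\{1,\exp\tau\}\le\sigma\le\min\{1,\exp\tau\}$, we have $c/2\le\phi'\le2c$. Moreover,

- $\max\{c(t),c(-t)\}=1$ if $\alpha=0$;
- $c(t)c(-t)=\varepsilon$ if $\alpha=\frac12$;
- $\min\{c(t),c(-t)\}=\varepsilon$ if $\alpha=1$.

As $g_\alpha$ is nondecreasing and homogeneous, (i) follows.

For the two remaining bounds we use

$$(1+|\tau|)\exp(-|\tau|)\le2(1+\ell)\phi'. \tag{3.2}$$

Indeed, the left-hand side is at most $1\le2\sigma$ if $\tau\ge0$, at most $2(1+\ell)\sigma$ if $-\ell\le\tau<0$, and at most $(1+\ell)\varepsilon$ if $\tau<-\ell$. Hence $|t\phi''|\le|\tau|\exp(-|\tau|)+\ell\sigma\le\lambda\phi'$. Also,

$$\phi-t\phi'=\Big[\ln\big(1+\exp(-|\tau|)\big)+\frac{|\tau|}{1+\exp|\tau|}\Big]-\big[\varepsilon\ln2+\alpha\ell\sigma\big].$$

Both brackets lie in $[0,\lambda\phi']$, the first by (3.2). □

We now state the algorithm.

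**ALGORITHM 3.1.** Let $\alpha\in\{0,\frac12,1\}$, a tolerance $\bar\varepsilon\in(0,\frac12]$ and an integer $\omega\ge1$ be given.

*Step 1.* Put

$$\lambda=3(1+\lceil\log_2(1/\bar\varepsilon)\rceil),\quad \gamma=\frac1{30\,\omega\lambda},\quad \nu=\lceil2\log_2(1/\gamma)\rceil,\quad \bar\theta=\frac{\bar\varepsilon}{\lambda}.$$

Start with $z=0$, $\varepsilon=1$ and $\theta=\theta^0:=(1+\|d\|_\infty)/(\bar\varepsilon\gamma^2)$.

*Step 2 (Reduce a parameter).* If $(\varepsilon,\theta)=(\bar\varepsilon,\bar\theta)$, stop and output $z$. Otherwise put

$$(\hat\varepsilon,\hat\theta)=\begin{cases}(\max\{\bar\varepsilon,\ \varepsilon/(1+\gamma)\},\ \theta)&\text{if }\varepsilon>\bar\varepsilon,\\ (\bar\varepsilon,\ \max\{\bar\theta,\ \theta/(1+\gamma)\})&\text{if }\varepsilon=\bar\varepsilon.\end{cases}$$

*Step 3 (Centering step).* Let $J=\nabla F_{\varepsilon,\theta}(z)$ and $u^0=0$. For $j=0,\dots,\nu-1$, compute

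$$u^{j+1}=u^j-\theta^{-1}J^{-1}F_{\hat\varepsilon,\hat\theta}(z+\theta u^j)+\xi^j,$$

where $\xi^j$ is any error with $\|\xi^j\|_\infty\le\gamma^2$. If $\|u^{j+1}\|_\infty>1$, stop with failure.

*Step 4.* Replace $(z,\varepsilon,\theta)$ by $(z+\theta u^\nu,\hat\varepsilon,\hat\theta)$ and go to step 2.

*Remark 3.1.* (i) If $M$ is row sufficient or column sufficient, then every $Q+MP$ is nonsingular by Theorem 2.1 and (2.1). The algorithm is therefore well-defined for all $\alpha$ and $\omega$.

(ii) An *iteration* is one pass through steps 2–4. Its $\nu=O(\log(\omega\lambda))$ linear systems share the matrix $J$, so it needs one factorization.

(iii) The errors $\xi^j$ allow for finite precision. They may be taken to be zero in exact arithmetic.

## 4. Global convergence and complexity

We show that, for $\omega$ large enough, the iterates stay in the neighborhoods

$$\mathcal N(\varepsilon,\theta)=\{z:\ \|\nabla F_{\varepsilon,\theta}(z)^{-1}F_{\varepsilon,\theta}(z)\|_\infty\le\gamma\theta\}.$$

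Each iteration is analyzed in its own norm. An absolute norm $\|\cdot\|_\diamond$ on $R^n$ is called *$(K,W)$-adapted* to a matrix $E$ if

$$\|h\|_\diamond\le\|h\|_\infty\le W\|h\|_\diamond\ \text{ for all } h,\qquad \|E\|_\diamond+\|I-E\|_\diamond\le K .$$

Necessarily $K,W\ge1$. Absolute norms are monotone in the absolute values of the components. In such a norm, a diagonal matrix has operator norm equal to its largest absolute entry.

We need the following result of Rump; see also [13, Theorem 2.10]. The idea of using it to construct a weighted norm for Newton steps is due to Ma, Végh and Vladu [13], who applied it to the central path.

**PROPOSITION 4.1** [15, 16]. *Let $A$ be a real square matrix. Suppose that, for every diagonal $S$ with entries $\pm1$, all real eigenvalues of $SA$ have absolute value at most $\rho$. Then, for all $k\ge1$ and distinct $i_1,\dots,i_k$,*

$$|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}|\le\big((3+2\sqrt2)\rho\big)^k .$$

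**LEMMA 4.1.** *Let $\chi_\alpha=\chi_\alpha(M)<\infty$, let $P,Q$ be given by (3.1), and let $E=E_M(P,Q)$. Then $E$ has a $(9\chi_\alpha,\sqrt n)$-adapted norm and a $(25n,84\chi_\alpha)$-adapted norm.*

*Proof.* By (2.1) and Lemma 3.1(i), $\|E\|\le4\chi_\alpha$. Thus $\|h\|/\sqrt n$ serves as the first norm.

For the second, let $T$ be diagonal with $\|T\|\le\frac12$, and put $\tilde Q=Q(I-T)$. The numbers $g_\alpha(P_i,\tilde Q_i)$ lie in $[\varepsilon^\alpha/4,\,3\varepsilon^\alpha]$, so $\|E_M(P,\tilde Q)\|\le12\chi_\alpha$. From $I-ET=(Q+MP)^{-1}(\tilde Q+MP)$ we get

$$(I-ET)^{-1}=I+E_M(P,\tilde Q)(I-T)^{-1}T,\qquad \|(I-ET)^{-1}\|\le13\chi_\alpha .$$

Hence $I-(E+Z)T$ is nonsingular whenever $\|Z\|\le1/(7\chi_\alpha)$. Taking $T=S/\mu$ shows that $S(E+Z)$ has no real eigenvalue $\mu$ with $|\mu|\ge2$. By Proposition 4.1, the product of the entries of $E+Z$ along any cycle of length $k$ is at most $12^k$ in absolute value.

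Give the arc $(i,j)$ the weight $|E_{ij}|/12$. Let $w_i$ be the supremum of the products of weights along walks starting at $i$, where the empty walk has product $1$. Taking $Z=0$ shows that cycles have product at most one. The supremum is therefore attained on a simple path.

Consider a simple path from $i$ to $j\ne i$. Let $Z$ have the single nonzero entry $Z_{ji}=\pm1/(7\chi_\alpha)$, with $Z_{ji}E_{ji}\ge0$. Closing the path by the arc $(j,i)$ in $E+Z$ shows that its product of weights is at most $12\cdot7\chi_\alpha$. Thus

$$1\le w_i\le84\chi_\alpha,\qquad |E_{ij}|\,w_j\le12\,w_i\quad\text{for all } i,j.$$

The norm $\|h\|_\diamond=\max_i|h_i|/w_i$ has $\|E\|_\diamond\le12n$, and is as required. □

Let

$$\omega_\alpha=\min\{(9\chi_\alpha)^3\sqrt n,\ \ 84(25n)^3\chi_\alpha\}.$$

This is the smaller of the two values of $K^3W$ in Lemma 4.1.

**LEMMA 4.2.** *Let $\chi_\alpha(M)<\infty$ and $\omega\ge\omega_\alpha$. If an iteration starts at $z\in\mathcal N(\varepsilon,\theta)$, then it does not fail, and $z+\theta u^\nu\in\mathcal N(\hat\varepsilon,\hat\theta)$.*

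*Proof.* Write $F=F_{\varepsilon,\theta}$, $\hat F=F_{\hat\varepsilon,\hat\theta}$, $t=z/\theta$, $J=Q+MP$ and $E=J^{-1}Q$. Then $J^{-1}MP=I-E$. Choose a $(K,W)$-adapted norm with $K^3W\le\omega$. For all vectors $a,b$,

$$\|J^{-1}(MPa-Qb)\|_\diamond\le K\max\{\|a\|_\diamond,\|b\|_\diamond\}. \tag{4.1}$$

We first estimate the effect of step 2. Define $a,b$ by

$$\psi_{\hat\varepsilon,\hat\theta}(z)-\psi_{\varepsilon,\theta}(z)=\theta Pa,\qquad \psi_{\hat\varepsilon,\hat\theta}(-z)-\psi_{\varepsilon,\theta}(-z)=\theta Qb .$$

We claim that $\|a\|_\diamond,\|b\|_\diamond\le2K\lambda\gamma$. Note that the logarithm of the reduced parameter decreases by at most $\gamma$.

*Case (i): $\theta$ is reduced.* By Lemma 3.1, $|\partial_\theta\psi|\le\lambda\psi'$ and $|\theta\,\partial_\theta\ln\psi'|\le\lambda$. Therefore $|a_i|,|b_i|\le\gamma\lambda\exp(\gamma\lambda)\le2\gamma\lambda$.

*Case (ii): $\varepsilon$ is reduced.* Since $\phi_\varepsilon'$ is nondecreasing in $\varepsilon$, Lemma 3.1(iii) gives $|a_i|,|b_i|\le\gamma(1+|t_i|)$. To bound $t$, use the same lemma to write

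$$\phi_\varepsilon(t)=P(t+\tilde a),\qquad \phi_\varepsilon(-t)=Q(-t+\tilde b),\qquad \|\tilde a\|_\infty,\|\tilde b\|_\infty\le\lambda .$$

Then

$$F(z)/\theta=Jt+MP\tilde a-Q\big(\tilde b-Q^{-1}d/\theta\big).$$

Here $\theta=\theta^0$, so $\|Q^{-1}d/\theta\|_\infty\le1$. By (4.1), $\|t\|_\diamond\le\gamma+K(\lambda+1)$. Since $\lambda\ge3$, we get $1+\|t\|_\diamond\le2K\lambda$, and the claim follows.

Now $\hat F(z)=F(z)+\theta(MPa-Qb)$. By (4.1) and the claim,

$$\|J^{-1}\hat F(z)\|_\diamond/\theta\le\gamma+2K^2\lambda\gamma\le\delta:=3K^2\lambda\gamma\le\tfrac1{10}. \tag{4.2}$$

We next analyze step 3. Put $\Phi(u)=u-\theta^{-1}J^{-1}\hat F(z+\theta u)$, and consider the ball $\|u\|_\diamond\le3\delta$. On this ball,

$$\|u\|_\infty\le9K^2W\lambda\gamma\le\frac{3}{10K}. \tag{4.3}$$

Write $\nabla\hat F(z+\theta u)=\hat Q+M\hat P$. By Lemma 3.1(ii), first moving the point and then the parameter,

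$$|\ln(\hat P_i/P_i)|,\ |\ln(\hat Q_i/Q_i)|\le\|u\|_\infty+\lambda\gamma\le\frac1{3K}.$$

These ratios therefore differ from one by at most $1/(2K)$. Since

$$\nabla\Phi(u)=-E(Q^{-1}\hat Q-I)-(I-E)(P^{-1}\hat P-I),$$

we have $\|\nabla\Phi(u)\|_\diamond\le\frac12$ on the ball.

If $u^j$ lies in the ball, then (4.2) gives $\|u^{j+1}\|_\diamond\le\delta+\frac32\delta+\gamma^2\le3\delta$. So all $u^j$ lie in the ball, and by (4.3) there is no failure. The residuals $r_j=\|\Phi(u^j)-u^j\|_\diamond$ satisfy

$$r_{j+1}=\|\Phi(u^{j+1})-\Phi(u^j)-\xi^j\|_\diamond\le\tfrac12(r_j+\gamma^2)+\gamma^2 .$$

Hence $r_\nu\le2^{-\nu}\delta+3\gamma^2\le4\gamma^2$.

Let $\hat z=z+\theta u^\nu$. The matrix $J^{-1}\nabla\hat F(\hat z)=I-\nabla\Phi(u^\nu)$ has an inverse of $\diamond$-norm at most $2$. Therefore

$$\|\nabla\hat F(\hat z)^{-1}\hat F(\hat z)\|_\infty\le2W\theta r_\nu\le8W\gamma^2\theta\le\gamma\hat\theta,$$

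because $W\gamma\le1/90$ and $\theta\le2\hat\theta$. □

The iteration bound holds whether or not the LCP has a solution.

**THEOREM 4.1.** *Let $\chi_\alpha(M)<\infty$ and $\omega\ge\omega_\alpha$. For every $d\in R^n$, Algorithm 3.1 stops without failure after*

$$O\Big(\omega\,\ln\frac1{\bar\varepsilon}\ \ln\frac{\omega(1+\|d\|_\infty)}{\bar\varepsilon}\Big) \tag{4.4}$$

*iterations. Its output satisfies $\|F_{\bar\varepsilon,\bar\theta}(z)\|_\infty\le m\bar\varepsilon/2$.*

*Proof.* Since $\phi_1(0)=0$, we have $F_{1,\theta^0}(0)=d$. At this point $Q=\frac32I$, and an adapted norm with $K^3W\le\omega$ gives

$$\|J^{-1}d\|_\infty=\|EQ^{-1}d\|_\infty\le WK\|d\|_\infty\le\|d\|_\infty/\gamma\le\gamma\theta^0 .$$

So the initial point lies in $\mathcal N(1,\theta^0)$, and Lemma 4.2 applies to every iteration.

By step 2, the number of iterations is at most $2+\ln(\theta^0/(\bar\varepsilon\bar\theta))/\ln(1+\gamma)$, which is of order (4.4). The output lies in $\mathcal N(\bar\varepsilon,\bar\theta)$, and $\|Q+MP\|_\infty\le2m$. Thus $\|F_{\bar\varepsilon,\bar\theta}(z)\|_\infty\le2m\gamma\bar\theta\le m\bar\varepsilon/2$. □

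We now show that solvability alone makes the output an approximate solution.

**THEOREM 4.2.** *Let $M$ be row sufficient or column sufficient, and let $\chi=\chi(M)$. Assume that the LCP has a solution $(x^*,y^*)$, and put $B=2\sqrt n+\|x^*-y^*\|$. Suppose that, for one of the three values of $\alpha$,*

$$\|F_{\bar\varepsilon,\bar\theta}(z)\|_\infty\le m\bar\varepsilon. \tag{4.5}$$

*Then the nonnegative complementary pair $(x,y)=(z_+,z_-)$ satisfies*

$$\|(x,y)\|\le5\chi mB,\qquad \|Mx+d-y\|\le6\chi m^2B\,\bar\varepsilon .$$

*Thus these pairs stay bounded as $\bar\varepsilon\to0$, and all their accumulation points solve the LCP.*

*Proof.* Define $H(z)=Mz_++d-z_-+\bar\varepsilon(I+M)z$, and put $z^*=x^*-y^*$. By Lemma 3.1(iv),

$$\|H(z)-F_{\bar\varepsilon,\bar\theta}(z)\|\le m\sqrt n\,\lambda\bar\theta=m\sqrt n\,\bar\varepsilon .$$

Hence $\|H(z)\|\le2m\sqrt n\,\bar\varepsilon$. Also $\|H(z^*)\|\le m\bar\varepsilon\|z^*\|$.

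Write $z_+-z_+^*=D(z-z^*)$, where $D$ is diagonal with entries in $[0,1]$. Then

$$H(z)-H(z^*)=(Q+MP)(z-z^*),\qquad P=D+\bar\varepsilon I,\quad Q=I-D+\bar\varepsilon I .$$

Choose $\beta\in\{0,\frac12,1\}$ with $\chi_\beta(M)=\chi$, and let $G_i=g_\beta(P_i,Q_i)$. We have $\min\{P_i,Q_i\}\ge\bar\varepsilon$ and $\frac12\le\max\{P_i,Q_i\}\le2$. Hence $G_i\ge\bar\varepsilon^{\beta}/2$ and $G_i/Q_i\le2\bar\varepsilon^{\beta-1}$. Multiplying (2.1) on the right by $Q^{-1}$ gives

$$\|(Q+MP)^{-1}\|\le4\chi/\bar\varepsilon .$$

Therefore $\|z-z^*\|\le4\chi mB$, and $\|(x,y)\|=\|z\|\le5\chi mB$. Finally,

$$\|Mx+d-y\|\le\|H(z)\|+m\bar\varepsilon\|z\|\le6\chi m^2B\bar\varepsilon. \qquad\square$$

## 5. Exact termination and special cases

In this section $M$ and $d$ are rational, and $L$ is the total binary length of their entries. We may assume that $n,m\le2^L$ and that every nonzero subdeterminant of $(I,-M,d)$ has absolute value in $[2^{-L},2^L]$. We use a standard rounding argument (cf. [12]).

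**LEMMA 5.1.** *Let $x,y\ge0$ be rational, with $x^Ty=0$ and $y-Mx=d+r$, where $\|r\|_1<2^{-2L}$. Then an exact solution of the LCP can be computed from $(x,y)$ in polynomial time. Moreover, every solvable LCP has a solution with entries at most $2^{2L}$.*

*Proof.* By Carathéodory's procedure, write $d+r$ as a nonnegative combination of linearly independent columns of $(I,-M)$ taken from the support of $(y,x)$. Add unit columns to obtain a nonsingular matrix $A$. Then $A^{-1}(d+r)$ is nonnegative and vanishes at the added columns.

By Cramer's rule, each entry of $|\det A|\,A^{-1}d$ is either zero or at least $2^{-L}$ in absolute value. Each entry of $|\det A|\,A^{-1}r$ has absolute value at most $2^L\|r\|_1<2^{-L}$. Hence $A^{-1}d$ is also nonnegative and vanishes at the added columns. It defines a solution, since its support lies in that of $(y,x)$.

Applying the same argument to an exact solution gives the last assertion. □

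We can now prove the main result.

**THEOREM 5.1.** *Let $M$ be row sufficient or column sufficient, let $(M,d)$ be rational of length $L$, and let $\chi=\chi(M)$. Then one can compute an exact solution of the LCP, or determine that none exists, with*

$$O\big(\min\{\sqrt n\,\chi^3,\ n^3\chi\}\,L^2\big)$$

*iterations of Algorithm 3.1 in total, followed by at most one rounding. The number of bit operations is polynomial in $L$ and $\chi$. Neither $\chi$ nor the class to which $M$ belongs has to be known.*

*Proof.* By Cramer's rule, $\Delta(M),\Delta(M^T)\le2^{2L}$. So $\chi\le2^{O(L)}$ by Theorem 2.1. If the LCP is solvable, Lemma 5.1 allows $B\le2^{O(L)}$ in Theorem 4.2. Hence there is an absolute integer constant $c$ such that, for $\bar\varepsilon=2^{-cL}$ and a solvable LCP, (4.5) implies

$$\|Mz_++d-z_-\|_1<2^{-2L}. \tag{5.1}$$

With this tolerance, run Algorithm 3.1 for $\omega=1,2,4,\dots$, each time with all three values of $\alpha$. For each output $z$, evaluate $\|F_{\bar\varepsilon,\bar\theta}(z)\|_\infty$ to within $m\bar\varepsilon/4$. Accept the first output for which the computed value is at most $3m\bar\varepsilon/4$.

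An accepted point satisfies (4.5). If it satisfies (5.1), Lemma 5.1 yields an exact solution. Otherwise the LCP is unsolvable.

By Theorem 4.1, acceptance occurs at the latest when $\omega$ first reaches $\min_\alpha\omega_\alpha=O(\min\{\sqrt n\chi^3,n^3\chi\})$. Thus $\ln\omega=O(L)$ in all runs. The count (4.4) depends only on step 2, so every run takes $O(\omega L^2)$ iterations. Summing over the values of $\omega$ gives the stated total.

It remains to consider precision. In every run, $\varepsilon,\theta,\gamma$ lie between $2^{-O(L)}$ and $2^{O(L)}$. The failure test ensures that each iteration moves $z$ by at most $\theta^0$ in the maximum norm, so all points visited have norm $2^{O(L)}$. The entries of $P,Q$ lie in $[\bar\varepsilon,2]$. Applying (2.1) with the gauge that attains $\chi$ gives $\|J^{-1}\|\le2^{O(L)}$, whichever $\alpha$ is being used.

Consequently, $\|\xi^j\|_\infty\le\gamma^2$ is achieved by evaluating $J$ and $F_{\hat\varepsilon,\hat\theta}$ to $O(L)$ binary places, solving the resulting rational system, and rounding $u^{j+1}$ to $O(L)$ places. These evaluations take polynomial time, since $\ln(1+\exp\tau)=\tau_++\ln(1+\exp(-|\tau|))$ and its derivative only require $\exp(-|\tau|)$. After $k$ iterations, $z,\varepsilon,\theta$ are rational, of length polynomial in $k$ and $L$. □

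**COROLLARY 5.1.** *Let $(M,d)$ be rational.*

*(i) Let $M$ be an integer matrix that is row sufficient or column sufficient, with all subdeterminants at most $\Delta\ge1$ in absolute value. Then the LCP can be solved, or found unsolvable, in time polynomial in $L$ and $\Delta$. If $M$ is totally unimodular, $O(n^{3.5}L^2)$ iterations suffice.*

*(ii) If $M$ is a $\mathrm P_*(\kappa)$ matrix, then $O(\min\{\sqrt n(1+\kappa)^{3/2},\ n^3\sqrt{1+\kappa}\}L^2)$ iterations suffice.*

*Proof.* In (i), Cramer's rule gives $\Delta(M),\Delta(M^T)\le\Delta$, so $\chi\le1+n\Delta$. In (ii), $\chi\le1+\sqrt\kappa$. Apply Theorem 5.1. □

Part (ii) has the square-root dependence on the handicap found in [13], with worse factors in $n$ and $L$. Part (i) does not extend to $\mathrm P_0$ matrices unless P = NP, as the following variant of the reduction in [12, section 3.4] shows.

**PROPOSITION 5.1.** *Deciding solvability is NP-complete for LCPs with a totally unimodular $\mathrm P_0$ matrix.*

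*Proof.* Membership in NP is standard. Let positive integers $a_1,\dots,a_k,b$ be an instance of SUBSET SUM. Take variables $s,v\in R^k$, followed by $2k+2$ further variables. Pair $s_j$ with the slack $0$ and $v_j$ with the slack $s_j$. Pair the further variables with the slacks $\pm(s_j+v_j-a_j)$ and $\pm(e^Tv-b)$.

This LCP is solvable if and only if $e^Tv=b$ for some $v$ with $v_j\in\{0,a_j\}$. Its matrix is strictly lower triangular, hence $\mathrm P_0$. It reduces to the single row $e^T$ by repeatedly deleting zero rows and columns, unit rows and columns, and rows repeated up to sign. Hence it is totally unimodular. □

## 6. Examples

The first example shows that $\chi$ can be small when no scaling makes the handicap small. Thus Theorem 5.1 is not implied by the bounds of [9, 13] even for P-matrices.

*Example 6.1.* For $0\le\eta\le1$, let

$$M_\eta=\begin{pmatrix}0&1&1\\0&1&-1\\-1&0&1\end{pmatrix}+\eta I .$$

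Suppose that $v_i(M_0v)_i\le0$ for all $i$. If $v_3>0$, the last two inequalities give $v_1\ge v_3$ and $v_2\ge0$, contradicting the first. By symmetry $v_3=0$, and then $v_2=0$. So $M_0$ is column sufficient. The vector $(-2,1,0)$ shows that it is not row sufficient. Its subdeterminants are at most $2$ in absolute value, so $\chi_1(M_0)\le7$.

Let $\min\{P_i,Q_i\}=1$, $\tilde Q=Q+\eta P$ and $G_i=\min\{P_i,\tilde Q_i\}$. Then

$$E_{M_\eta}(P,Q)=E_{M_0}(P,\tilde Q)\,\tilde Q^{-1}Q,\qquad G_i\ge1,\qquad G_iQ_i/\tilde Q_i\le1 .$$

By (2.1), $\chi_1(M_\eta)\le7$.

For $\eta>0$, $M_\eta$ is a P-matrix. Suppose that $DM_\eta$ is $\mathrm P_*(\kappa)$ for a positive diagonal $D$, and put $\tau=1+4\kappa$. The test vectors $(-1/(2\eta),1,0)$, $(0,1,3)$ and $(3,0,1)$ give

$$D_1\le8\eta\tau D_2,\qquad D_2\le18\tau D_3,\qquad D_3\le12\tau D_1 .$$

Hence $1+4\kappa\ge\eta^{-1/3}/12$. Column scaling gives nothing more, because the handicap is invariant under $M\mapsto DMD$. For $\eta=2^{-k}$, the optimized handicap is therefore exponential in the length of $M_\eta$.

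The second example shows that a bound in terms of $\chi$ cannot be obtained by following the central path of the given problem. As in [1], we count the segments of polygonal curves in a wide neighborhood of that path. The construction uses the familiar iterated tent map.

*Example 6.2.* Let $k\ge2$, $n=k+1$ and $\eta=2^{-8k}$. Define linear forms $t_0=x_0$ and $t_j=t_{j-1}-2\eta x_j$, and consider the LCP with

$$y_0=x_0,\qquad y_j=\eta x_j-t_{j-1}+2^{-j}\quad(j=1,\dots,k).$$

Its matrix is a triangular P-matrix.

We first show that $\chi_1(M)\le2n$. Let $(Q+MP)h=Qr$ with $\min\{P_i,Q_i\}=1$, and let $s_j$ be the value of $t_j$ at $x=Ph$. Then $|h_0|,|s_0|\le|r_0|$. With $\beta_j=\eta P_j/(Q_j+\eta P_j)$, we have

$$(Q_j+\eta P_j)h_j=Q_jr_j+s_{j-1},\qquad s_j=(1-2\beta_j)s_{j-1}-2\beta_jQ_jr_j .$$

Since $\beta_jQ_j\le1$, we get $|s_j|\le|s_{j-1}|+2|r_j|$. Since $Q_j\ge1$, it follows that $|h_j|\le2\|r\|_1$. Thus $\chi_1(M)\le2n$, and Theorem 5.1 gives polynomial time.

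Now consider strictly feasible points with $\max_ix_iy_i\le4^k\min_ix_iy_i$. At such a point with $x_0\le1$, we have $\min\{\eta x_j,y_j\}\le\sqrt{4^k\eta}=2^{-3k}$. Moreover,

$$t_j=\min\{t_{j-1},\ 2^{1-j}-t_{j-1}\}-2\min\{\eta x_j,y_j\}.$$

The maps $t\mapsto\min\{t,2^{1-j}-t\}$ are nonexpansive. On $[0,1]$, their composition is the distance to $2^{1-k}\mathbb Z$. Hence

$$|t_k-\operatorname{dist}(x_0,2^{1-k}\mathbb Z)|\le2k\,2^{-3k}<2^{-k-1}.$$

The affine function $t_k-2^{-k-1}$ therefore alternates in sign at the levels $x_0=i2^{-k}$, $i=1,\dots,2^k$. Every polygonal curve in this neighborhood from $x_0\ge1$ to $x_0\le2^{-k}$ has at least $2^k-1$ segments.

This problem is easy by substitution or after rescaling. Its role is only to separate the two paths.

## 7. Final remarks

We have extended condition-number-based polynomial bounds from the intersection of the row sufficient and column sufficient classes to their union. One regularized smoothing function serves three classes. The shifts $0$, $\frac12\ln(1/\varepsilon)$ and $\ln(1/\varepsilon)$ correspond to row sufficient, sufficient and column sufficient matrices, respectively. By Theorem 2.1(iv), no gauge common to all coordinates gives uniformly bounded scaled Newton matrices outside this union.

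The constants have not been optimized, and the algorithm has not been tested numerically. We do not know whether the factor $L^2$ can be reduced to $L$. Nor do we know whether $\chi_0$ and $\chi_1$ can be replaced by their best values under diagonal scaling, as was done for the handicap in [9].
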